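\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[algo2e,linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\KF}{\mathtt{KF}}
\newcommand{\LS}{\mathtt{LS}}
\newcommand{\Ext}{\mathtt{Ext}}
\newcommand{\Rx}{\mathtt{R_x}}
\newcommand{\Ry}{\mathtt{R_y}}
\newcommand{\tY}{\mathtt{Y}}
\newcommand{\tX}{\mathtt{X}}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Online Learning of Kalman Filtering:\\ The Optimal Trade-off between State Queries and Regret}
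\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online state estimation in an unknown, stable, partially observed linear Gaussian system, where the learner may query a noisy measurement of the state at $Q$ of the $T$ time steps. With $\tau=T/Q$, Ye, Zhang, Chi, Du and Hu proved a regret bound of $\CO(\tau\log^4T\log Q+\sqrt T\log^2T)$ against the Kalman filter. We show that the minimax regret is $\Theta(\tau/\log(e\tau))$ for every budget $Q$ between a constant and $T$. If the query times must be fixed in advance, it is $\Theta(\tau)$. In particular, a constant number of well-timed queries gives sublinear regret. Our upper bound also contains a negative term of order $\norm{A}_F^2Q$, where $A$ is the state matrix. Hence, for $A\ne0$, order $\sqrt{T/\log T}$ queries suffice to outperform the Kalman filter that knows the model but sees only the outputs. The same tools give the optimal regret $\Theta(\log T)$ for output estimation. The algorithms run in polynomial time, the constants are polynomial in the problem parameters, and observability is not assumed.
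\end{abstract}

\section{Introduction}
The Kalman filter is the mean square optimal estimator of the state of a linear Gaussian system \cite{kalman,am}, but it is computed from the system model. When the model is unknown, one can still learn to predict the \emph{outputs} with regret polylogarithmic in the horizon $T$ \cite{tp,ghai,slip,qz}. Estimating the \emph{state} is harder, because systems that differ by a change of coordinates produce the same outputs.

Ye, Zhang, Chi, Du and Hu \cite{ye} showed that a learner who sees only outputs suffers linear regret for state estimation. They then allowed one noisy measurement of the state in each block of $\tau$ steps, so that the number of queries is $Q=T/\tau$. Their main result \cite[Theorem~5.2]{ye} is that online gradient descent attains regret
\begin{equation}\label{eq:old}
\CO\big(\tau\log^4T\,\log(T/\tau)+\sqrt T\log^2T\big)
\end{equation}
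when $\tau$ is at least of order $\log T$. This bound never falls below $\sqrt T$, and it comes with no lower bound for $Q\ge1$. We answer the following questions: {\it What is the smallest regret attainable with $Q$ queries? Does it help to choose the query times after looking at the outputs?} Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item {\bf Optimal regret for state estimation.} Under the assumptions of \cite{ye}, and for all $Q$ above a constant, we give an algorithm whose regret is at most
\[
\CO\Big(\frac{T}{Q\log(eT/Q)}\Big)-\Omega\big(\norm{A}_F^2\,Q\big),
\]
in expectation and with high probability (Theorem~\ref{thm:main}). If we keep the query schedule of \cite{ye}, we obtain $\CO(\tau\log(eT/\tau))$ (Corollary~\ref{cor:ext}). This removes both the $\sqrt T$ term and the factor $\log^4T$ from \eqref{eq:old}.

\item {\bf Matching lower bounds.} Every algorithm with $Q$ queries has worst-case expected regret $\Omega(\tau/\log(e\tau))$. If its query times are fixed in advance, the bound rises to $\Omega(\tau)$, which is also attained (Theorem~\ref{thm:lower} and Corollary~\ref{cor:ext}).

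\item {\bf Optimal regret for output estimation.} Given an upper bound on the state dimension, we obtain regret $\CO(\log T)$, which is optimal (Theorem~\ref{thm:output}). For stable systems this improves the bounds $\CO(\log^4T)$ of \cite{ye} and $\CO(\log^3T)$ of \cite{qz}.
\end{itemize}

{\bf Related Work.} To our knowledge, \eqref{eq:old} is the best previous bound for state estimation with limited queries. For output estimation, the finite-time bounds of \cite{tp,ghai,slip,qz} also cover marginally stable systems, which we do not treat. We take from \cite{tp} the use of doubling epochs with a logarithmic regression window. The recent papers \cite{pz,rah} concern output prediction in nonstochastic settings. For a fixed ARMA or ARMAX model under regularity conditions, the order $\log T$ is classical as an asymptotic statement \cite{rissanen,laiying,gerencser}. Our contribution there is a polynomial-time algorithm with a finite-time bound that is uniform over the class, including non-minimal systems.

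Our estimator extends a few filter coefficients by a fitted linear recurrence, an idea that goes back to Prony. Linear relations with bounded coefficients, found by convex optimization, are used in \cite{sbr,blmy} to control the variance in system identification. Lee \cite{lee} estimates impulse responses at the parametric rate up to logarithmic factors by low-rank Hankel approximation. We constrain the recurrence to be a contraction, which avoids any logarithmic loss. Finally, Riquelme, Johari and Zhang \cite{rjz} showed that labeling only large i.i.d.\ Gaussian covariates gains a logarithmic factor in linear regression. Our adaptive queries exploit the same effect, for dependent covariates and a filter with infinite memory.

{\bf Notations.} We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, and $|P|$ for the largest absolute entry of a vector or matrix $P$. We let $[k]=\{1,\dots,k\}$, and $[G_s]_{s\in[k]}$ is the horizontal concatenation of $G_1,\dots,G_k$. A semicolon stacks vectors, $\mathbf e_j$ is the $j$th standard basis vector, and $P^\dagger$ is the pseudoinverse. Time intervals consist of integers, and all signals are zero at negative times.

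\section{Problem Formulation and Preliminaries}
Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,\qquad \tilde x_t=x_t+\tilde v_t,\qquad x_0=0,
\end{equation}
with $x_t\in\R^n$ and $y_t\in\R^p$. The noises $w_t\sim\CN(0,W)$, $v_t\sim\CN(0,V)$ and $\tilde v_t\sim\CN(0,\tilde V)$ are independent of each other and over time, and $\tilde V\succeq0$ may be singular. The Kalman filter is $\hat x_t^{\KF}=\E[x_t\mid y_0,\dots,y_{t-1}]$, and $\hat y_t^{\KF}=C\hat x_t^{\KF}$. Let $\Sigma$ be the limiting covariance of $x_t-\hat x_t^{\KF}$. We adopt the assumptions of \cite{ye}.

\begin{assumption}\label{ass}
We have $\alpha_0I\preceq W\preceq\alpha_1I$, $\alpha_0I\preceq V\preceq\alpha_1I$, $\norm C\le\psi$, $\norm\Sigma\le\bar\sigma$, and $\norm{A^k}\le\kappa_A\gamma_A^k$ for all $k\ge0$, where $\alpha_0>0$ and $\gamma_A<1$. The learner knows $n,p,\alpha_0,\psi,\bar\sigma$.
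\end{assumption}

At time $t$, a possibly randomized learner announces an estimate $\hat x_t$ or $\hat y_t$ and then observes $y_t$. In state estimation it may then query $\tilde x_t$, at most $Q$ times in total. The queries are \emph{nonadaptive} if their times are chosen before any observation. The regrets are
\[
\Rx(T)=\sum_{t=0}^{T-1}\big(\norm{x_t-\hat x_t}^2-\norm{x_t-\hat x_t^{\KF}}^2\big),\qquad
\Ry(T)=\sum_{t=0}^{T-1}\big(\norm{y_t-\hat y_t}^2-\norm{y_t-\hat y_t^{\KF}}^2\big).
\]
We use the known quantities
\begin{equation}\label{eq:const}
\kappa=\sqrt{\frac{\bar\sigma}{\alpha_0}},\quad \gamma=1-\frac{\alpha_0}{2\bar\sigma},\quad R=\kappa^3(1+\psi)^3,\quad
m=\Big\lceil\frac{2n}{1-\gamma}\log\frac8{1-\gamma}\Big\rceil,\quad \rho=\Big(\frac34\Big)^{1/m}.
\end{equation}
Since $\Sigma\succeq W$, we have $\gamma\in[1/2,1)$ and $m\ge\max\{n,12\}$. Also $1-\rho\ge1/(4m)$.

\subsection{Constants and Moment Bounds}
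The letter $K$ denotes a number, at least one, that is bounded by a universal polynomial in
\[
n,\ p,\ \alpha_0^{-1},\ \alpha_1,\ \psi,\ \bar\sigma,\ \kappa_A,\ (1-\gamma_A)^{-1},\ \norm{\tilde V}.
\]
The letter $c$ denotes a positive absolute constant. Both may change between occurrences, and neither depends on $T$, $Q$ or a time index. For a random scalar, vector or matrix $X$ and a deterministic $b$, we write
\[
X\lesssim b\qquad\text{if}\qquad(\E\norm X_F^q)^{1/q}\le Kq^cb\quad\text{for all }q\ge2.
\]
By the inequalities of Minkowski and H\"older, such bounds may be summed, a bounded number of them may be multiplied, and square roots may be taken. No independence is needed. If each of the $d$ entries of $X$ is $\lesssim b$, then $X\lesssim\sqrt d\,b$. By Markov's inequality with $q=2+\log(1/\delta)$, the bound $X\lesssim b$ gives $\norm X_F\le Kb\log^c(e/\delta)$ with probability at least $1-\delta$.

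\subsection{Steady-State Filters}
We treat three prediction tasks together. In each, a target $z_t$ is predicted from $u_0,\dots,u_{t-1}$, and the learner trains on labels $\tilde z_t$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Task & $u_t$ & $z_t$ & $\tilde z_t$ & $z_t^\star=\E[z_t\mid u_0,\dots,u_{t-1}]$\\
\midrule
$\tY$ & $y_t$ & $y_t$ & $y_t$ & $\hat y_t^{\KF}$\\
$\tX$ & $y_t$ & $x_t$ & $\tilde x_t$ & $\hat x_t^{\KF}$\\
$\tX^+$ & $(y_t;\tilde x_t)$ & $x_t$ & $\tilde x_t$ & denoted by $\hat x_t^+$\\
\bottomrule
\end{tabular}
\end{center}
In every task, $z_t-z_t^\star$ and $\tilde z_t-z_t^\star$ are uncorrelated with $u_0,\dots,u_{t-1}$.

\begin{lemma}\label{lem:kf}
In each task there are $F\in\R^{n\times n}$ with $\norm{F^k}\le\kappa\gamma^k$ for all $k\ge0$, and a gain $L$, with the following properties. Put $G_s=CF^{s-1}L$ in task $\tY$ and $G_s=F^{s-1}L$ otherwise.
\begin{enumerate}[label=(\alph*)]
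\item For all $s\ge1$, $\norm{G_s}\le R\gamma^{s-1}$ and $\norm{G_s}\le K\norm A$.
\item The transient $r_t=\sum_{s=1}^tG_su_{t-s}-z_t^\star$ satisfies $r_t\lesssim\gamma^t$.
\item For every $T$, the stacked vector $(x_t,y_t,\tilde x_t,\hat x_t^{\KF},\hat x_t^+)_{0\le t<T}$ has covariance $\preceq KI$, and $(u_t)_{1\le t<T}$ has covariance $\succeq I/K$.
\end{enumerate}
\end{lemma}
This lemma and those of the next section are proved in Appendix~\ref{app:prelim}.

\section{Estimating the Filter from Its First Coefficients}\label{sec:tools}
A filter truncated at $h$ lags and fitted to $N$ labels has excess risk of order $h/N$, while a negligible truncation error requires $h$ of order $\log N$. We avoid this loss by keeping only the \emph{head} $H^\star=[G_s]_{s\in[2m]}$, whose size does not depend on $N$, and reconstructing the rest.

{\bf Extending a head.} Given $H=[H_s]_{s\in[2m]}$, let $\hat a=(\hat a_0,\dots,\hat a_{n-1})$ be the lexicographically first solution of the linear program
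\begin{equation}\label{eq:lp}
\min_{\norm a_1\le1/2}\ \max_{s\in[m]}\Big|H_{s+m}-\sum_{k=0}^{n-1}a_kH_{s+k}\Big|.
\end{equation}
Define $\Ext(H)=(\hat G_s)_{s\ge1}$ by $\hat G_s=H_s$ for $s\in[m]$ and $\hat G_{s+m}=\sum_{k=0}^{n-1}\hat a_k\hat G_{s+k}$ for $s\ge1$.

\begin{lemma}\label{lem:ext}
For every $H$, the sequence $\hat G=\Ext(H)$ satisfies $|\hat G_s-G_s|\le24\,|H-H^\star|\,\rho^s$ for all $s\ge1$.
\end{lemma}
The lemma does not need $\hat a$ to be close to a true recurrence of $G$. This is why no observability or conditioning parameter appears in our bounds.

{\bf Estimating the head.} For a set $S$ of $N\ge1$ label times, put $h=2m+\lceil(\log N)/(1-\gamma)\rceil$, $S'=\{t\in S:t>h\}$ and $U_t=(u_{t-1};\dots;u_{t-h})$. Compute
\[
\hat\Theta=\Big(\sum_{t\in S'}\tilde z_tU_t^\top\Big)\Big(\sum_{t\in S'}U_tU_t^\top\Big)^\dagger.
\]
Let $\LS(S)$ consist of the first $2m$ blocks of $\hat\Theta$, with each entry clipped to $[-R,R]$.

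\begin{lemma}\label{lem:ls}
In each task and for every deterministic set $S$ of $N$ times, $|\LS(S)-H^\star|\lesssim N^{-1/2}$.
\end{lemma}

{\bf Cost of a fixed filter.} The next bound holds for all heads at once, so it applies to a head that depends on the data in any way.

\begin{lemma}\label{lem:cost}
Fix a task and a deterministic interval $I\subseteq[t_0,t_0+N)$. There is a random variable $Z_I\lesssim1$ such that for every $H$, with $\varepsilon=|H-H^\star|$, $\hat G=\Ext(H)$ and $\hat z_t=\sum_{s=1}^t\hat G_su_{t-s}$,
\[
\sum_{t\in I}\big(\norm{z_t-\hat z_t}^2-\norm{z_t-z_t^\star}^2\big)\le Z_I\big(\gamma^{t_0}+\sqrt N\varepsilon+N\varepsilon^2\big)\le2Z_I(1+N\varepsilon^2).
\]
\end{lemma}

\section{Learning Kalman Filtering for Output Estimation}\label{sec:output}
\subsection{Online Learning Algorithm}
Algorithm~\ref{alg:double} refits the filter whenever the number of labels doubles. Output estimation is the case of task $\tY$ with period $\tau=1$. General periods are used in Section~\ref{sec:ext}.

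\begin{algorithm2e}[ht]
\caption{Online learning with regularly spaced labels}\label{alg:double}
\KwIn{Task $\tY$ or $\tX$, integer period $\tau\ge1$, nonadaptive label times $t_i\in[i\tau,(i+1)\tau)$.}
Initialize $\hat G=0$\;
\For{$t=0,1,\dots$}{
\lIf{$t=N\tau$ with $N\in\{1,2,4,\dots\}$}{$\hat G\gets\Ext(\LS(\{t_0,\dots,t_{N-1}\}))$}
Announce $\hat z_t=\sum_{s=1}^t\hat G_sy_{t-s}$\;
Observe $y_t$, and obtain $\tilde z_t$ if $t$ is a label time\;}
\end{algorithm2e}

\begin{theorem}\label{thm:output}
(a) Under Assumption~\ref{ass}, for every $T\ge1$, Algorithm~\ref{alg:double} with task $\tY$ and $\tau=1$ satisfies $\Ry(T)\le Z\log(eT)$ for some $Z\lesssim1$.

(b) For every algorithm and $T\ge3$, there is a scalar system with $A\in[0,1/2]$ and $C=W=V=1$ on which $\E[\Ry(T)]\ge10^{-5}\log(T/2)$.
\end{theorem}

{\bf Prior knowledge.} The algorithm does not need $T$. Unlike the output estimator of \cite{ye}, it uses $n$. An upper bound on $n$ suffices, since the state can be padded with unobserved white noise. Part~(b) is a finite-time form of a classical fact \cite{rissanen}, and we prove it in Appendix~\ref{app:output} for completeness.

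\subsection{Proof of Theorem~\ref{thm:output}(a)}
We treat both tasks and any period $\tau\le T$. Condition on the label times. On $[0,\tau)$ the filter is $\Ext(0)$, and its head error is at most $R$. On $[N\tau,2N\tau)\cap[0,T)$ the head error is $\lesssim N^{-1/2}$ by Lemma~\ref{lem:ls}. By Lemma~\ref{lem:cost}, the regret on each of these intervals is at most a variable that is $\lesssim\tau$. There are at most $2+\log_2(T/\tau)$ intervals. Hence
\begin{equation}\label{eq:double}
\sum_{t<T}\big(\norm{z_t-\hat z_t}^2-\norm{z_t-z_t^\star}^2\big)\le Z\,\tau\log(eT/\tau),\qquad Z\lesssim1.
\end{equation}
Task $\tY$ with $\tau=1$ gives the claim.\hfill$\blacksquare$

\section{Learning Kalman Filtering for State Estimation}\label{sec:state}
Throughout this section, $1\le Q\le T$ and $\tau=T/Q$.

\subsection{Lower Bound Results}
Consider the systems
\begin{equation}\label{eq:hard}
A=\begin{bmatrix}0&0\\\theta&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad W=I_2,\qquad V=1,\qquad|\theta|\le1.
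\end{equation}
They satisfy Assumption~\ref{ass} with $\alpha_0=\alpha_1=\psi=1$, $\bar\sigma=\kappa_A=2$ and $\gamma_A=1/2$.

\begin{theorem}\label{thm:lower}
Let $T\ge3$, $\tilde V\succeq0$ and $\theta_0\in[0,1/2]$. For every algorithm with at most $Q$ queries, there is a system \eqref{eq:hard} with $|\theta-\theta_0|\le1/(96\sqrt Q)$ on which
\[
\E[\Rx(T)]\ge4\cdot10^{-6}\,\frac{\tau}{\log(e\tau)}-7\theta_0^2Q.
\]
If the queries are nonadaptive, $\log(e\tau)$ may be replaced by $1$.
\end{theorem}

{\bf Proof idea.} The law of the outputs does not depend on $\theta$. A query at time $t$ carries information proportional to the square of the first coordinate of $x_{t-1}$. Any $Q$ of these $T$ squared Gaussians sum to $\CO(Q\log(e\tau))$ in expectation, however they are selected. The proof is in Appendix~\ref{app:state}. Padding with independent white noise extends the result to all $n\ge2$ and $p\ge1$.

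\subsection{Online Learning Algorithm with Adaptive Queries}
Suppose that $Q\ge4mp$, and set
\begin{gather*}
T_1=\lfloor Q/2\rfloor,\qquad T_2=T_1+\big\lfloor\sqrt{TQ}/2\big\rfloor\le T,\qquad J=\lfloor Q/(4mp)\rfloor,\\
B=\max\Big\{1,\sqrt{\tfrac{\alpha_0}{12}\log\tau}\Big\},\qquad \ell=2m+\lceil B\rceil,\qquad Y_t=(y_{t-1};\dots;y_{t-\ell})\in\R^{p\ell}.
\end{gather*}

{\bf Description of the algorithm.} Algorithm~\ref{alg:main} has three phases. Phase~1 spends half of the budget at once and yields a pilot filter with error of order $Q^{-1/2}$. Phase~2 waits for times at which the recent outputs happen to resemble an impulse $B\mathbf e_j$. A query at such a time measures the $j$th column of the error of the pilot, amplified by $B$. Phase~3 runs the corrected filter. The algorithm makes at most $T_1+2mpJ\le Q$ queries. It solves $\CO(\log Q)$ least squares problems and linear programs of polynomial size.

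\begin{algorithm2e}[ht]
\caption{Online learning for state estimation with adaptive queries}\label{alg:main}
\KwIn{Horizon $T$ and budget $Q$.}
Initialize $\hat G=0$ and $S_j=\emptyset$ for $j\in[2mp]$\;
\For(\tcp*[f]{Phase 1}){$t\in[0,T_1)$}{
\If{$t\in\{1,2,4,\dots\}$}{
$H\gets\LS([0,t))$ in task $\tX^+$\;
\lIf{$|H|\le Q^{1/4}t^{-3/4}$}{$H\gets0$}
$\hat G\gets\Ext(H)$\;}
Announce $\hat x_t=\sum_{s=1}^t\hat G_s(y_{t-s};\tilde x_{t-s})$, then query $\tilde x_t$\;}
$H\gets\LS([0,T_1))$ in task $\tX$, and $\hat G\gets\Ext(H)$\;
\For(\tcp*[f]{Phase 2}){$t\in[T_1,T_2)$}{
Announce $\hat x_t=\sum_{s=1}^t\hat G_sy_{t-s}$\;
Add $t$ to each $S_j$ that has fewer than $J$ elements and satisfies $|Y_t-B\mathbf e_j|\le1$\;
\lIf{$t$ was added to some $S_j$}{query $\tilde x_t$}}
\If{every $S_j$ has $J$ elements}{
For $j\in[2mp]$, set column $j$ of $H$ to $[\hat G_s]_{s\in[2m]}\mathbf e_j+\frac1{BJ}\sum_{t\in S_j}(\tilde x_t-\hat x_t)$\;
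$\hat G\gets\Ext(H)$\;}
\For(\tcp*[f]{Phase 3}){$t\in[T_2,T)$}{Announce $\hat x_t=\sum_{s=1}^t\hat G_sy_{t-s}$\;}
\end{algorithm2e}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $4mp\le Q\le T$, and put
\[
\mu=\frac{\alpha_0^2}{(1+\psi^2)^2(\bar\sigma+\norm{\tilde V})}.
\]
Algorithm~\ref{alg:main} satisfies
\[
\Rx(T)\le Z\,\frac{T}{Q\log(eT/Q)}-\frac\mu{16}\norm A_F^2\,Q
\]
for some $Z\lesssim1$. In particular $\E Z\le K$, and for every $\delta\in(0,1)$ we have $Z\le K\log^c(e/\delta)$ with probability at least $1-\delta$.
\end{theorem}

{\bf Trade-off between queries and regret.} Fix $\tilde V$ and the bounds in Assumption~\ref{ass}, so that the class contains the systems \eqref{eq:hard} or their padded versions. Theorem~\ref{thm:main} and Theorem~\ref{thm:lower} with $\theta_0=0$ give
\[
\inf_{\text{algorithms}}\ \sup_{\text{systems}}\ \E[\Rx(T)]=\Theta\Big(\frac{T}{Q\log(eT/Q)}\Big),\qquad 4mp\le Q\le T.
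\]
With the constant budget $Q=4mp$, the regret is $\CO(T/\log T)$. With $Q$ proportional to $T$, it is bounded above by a constant.

{\bf Negative regret.} The benchmark $\hat x_t^{\KF}$ sees only outputs, while the learner also sees its earlier queries. This is the origin of the negative term. For a fixed system with $A\ne0$, the expected regret is negative once $Q$ exceeds a sufficiently large multiple of $\sqrt{T/\log T}$. Theorem~\ref{thm:lower} with a fixed $\theta_0>0$ shows that this order is necessary in general. At $Q=\sqrt T$, where \eqref{eq:old} gives $\CO(\sqrt T\log^5T)$, our bound is $-\Omega(\sqrt T)$ for large $T$.

\subsection{Proof of Theorem~\ref{thm:main}}
We bound the regret of each phase. Lemmas~\ref{lem:learn}--\ref{lem:fail} are proved in Appendix~\ref{app:state}.

{\bf Regret of Phase 1.} We compare the learner with $\hat x_t^+$, and then $\hat x_t^+$ with $\hat x_t^{\KF}$.

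\begin{lemma}\label{lem:learn}
For some $Z_1\lesssim1$, $\ \sum_{t<T_1}\big(\norm{x_t-\hat x_t}^2-\norm{x_t-\hat x_t^+}^2\big)\le Z_1(1+\norm A\sqrt Q)$.
\end{lemma}

\begin{lemma}\label{lem:gain}
For some $Z_2\lesssim1$, $\ \sum_{t<T_1}\big(\norm{x_t-\hat x_t^+}^2-\norm{x_t-\hat x_t^{\KF}}^2\big)\le Z_2-\frac\mu8\norm A_F^2Q$.
\end{lemma}

Since $Z_1\norm A\sqrt Q\le4Z_1^2/\mu+\frac\mu{16}\norm A_F^2Q$, the regret of Phase~1 is at most
\begin{equation}\label{eq:ph1}
Z_3-\frac\mu{16}\norm A_F^2Q,\qquad Z_3=Z_1+Z_2+4Z_1^2/\mu\lesssim1.
\end{equation}

{\bf Regret of Phase 2.} From now on $G_s$, $H^\star$ and $r_t$ refer to task $\tX$. The head error of the pilot, $\eta=|\LS([0,T_1))-H^\star|$, is $\lesssim Q^{-1/2}$ by Lemma~\ref{lem:ls}. The phase has length at most $\sqrt{TQ}$. By Lemma~\ref{lem:cost}, its regret is at most a variable that is
\begin{equation}\label{eq:ph2}
\lesssim1+\sqrt{TQ}/Q\le2\sqrt\tau\le4\tau/\log(e\tau).
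\end{equation}

{\bf Error of the corrected head.} Let $\CE$ be the event that every $S_j$ reaches $J$ elements, and let $\tilde e_t=\tilde x_t-\hat x_t^{\KF}$. The errors $\tilde e_t$ are correlated with each other and with later query times. The next lemma shows that they still average out.

\begin{lemma}\label{lem:select}
Let $S\subseteq[0,T)$ be a random set with at most $J$ elements, such that each event $\{t\in S\}$ is determined by $y_0,\dots,y_{t-1}$. Then $\sum_{t\in S}\tilde e_t\lesssim\sqrt J$.
\end{lemma}

\begin{lemma}\label{lem:fail}
The indicator of the complement of $\CE$ satisfies $\mathbf 1_{\CE^c}\lesssim1/\log(e\tau)$.
\end{lemma}

Let $\hat G$ be the pilot filter and $D_s=\hat G_s-G_s$. Then $|D_s|\le24\eta\rho^s$ by Lemma~\ref{lem:ext}. For $t\in S_j$ we have $|Y_t-B\mathbf e_j|\le1$, and so
\[
\tilde x_t-\hat x_t=\tilde e_t-r_t-\sum_{s\ge1}D_sy_{t-s}=\tilde e_t-r_t-B[D_s]_{s\in[2m]}\mathbf e_j-b_{t,j},
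\]
where $\norm{b_{t,j}}\le K\eta\,(1+\sum_{s>\ell}\rho^s\norm{y_{t-s}})$. Let $H$ be the head used in Phase~3. On $\CE$, the correction cancels the term $[D_s]_{s\in[2m]}\mathbf e_j$, which leaves
\begin{equation}\label{eq:corr}
(H-H^\star)\mathbf e_j=\frac1{BJ}\sum_{t\in S_j}(\tilde e_t-r_t-b_{t,j}).
\end{equation}
Lemma~\ref{lem:select} gives $\sum_{t\in S_j}\tilde e_t\lesssim\sqrt J$, and Lemma~\ref{lem:kf}(b) gives $\sum_{t\ge0}\norm{r_t}\lesssim1$. For the last term, note that $J\ge Q/(8mp)$, so $\log(eT/J)\le K\log(e\tau)\le KB^2$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:top}, applied to each coordinate, give $\frac1J\sum_{t\in S_j}\norm{y_{t-s}}\lesssim B$ for every $s$. Moreover,
\[
B\sum_{s>\ell}\rho^s\le\frac{B\rho^B}{1-\rho}\le\frac1{(1-\rho)^2}\le K.
\]
Thus $\frac1J\sum_{t\in S_j}\norm{b_{t,j}}\lesssim Q^{-1/2}$, and \eqref{eq:corr} yields $|H-H^\star|\mathbf 1_\CE\lesssim1/(B\sqrt Q)$. Outside $\CE$ the head error is $\eta$, and $\eta\mathbf 1_{\CE^c}\lesssim Q^{-1/2}/\log(e\tau)$ by Lemma~\ref{lem:fail}. Therefore
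\begin{equation}\label{eq:final}
|H-H^\star|\lesssim\big(Q\log(e\tau)\big)^{-1/2}.
\end{equation}

{\bf Overall regret upper bound.} By \eqref{eq:final} and Lemma~\ref{lem:cost}, the regret of Phase~3 is at most a variable that is $\lesssim1+\tau/\log(e\tau)$. Adding \eqref{eq:ph1} and \eqref{eq:ph2}, and using $\tau/\log(e\tau)\ge1$, proves the theorem.\hfill$\blacksquare$

\section{Extensions and Further Comparisons to Existing Work}\label{sec:ext}
Algorithm~\ref{alg:main} uses three freedoms that the algorithm of \cite{ye} does not use. It concentrates its queries early, chooses some of them adaptively, and takes queried values as filter inputs in Phase~1. The improvement over \eqref{eq:old} persists without any of them.

\begin{corollary}\label{cor:ext}
Under Assumption~\ref{ass}, each of the following holds for some $Z\lesssim1$.
\begin{enumerate}[label=(\alph*)]
\item With one nonadaptive query in each block of $\tau\le T$ steps, as in the random schedule of \cite{ye}, Algorithm~\ref{alg:double} with task $\tX$ attains $\Rx(T)\le Z\tau\log(eT/\tau)$. It filters only the outputs and does not need $T$.
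\item With $4mp\le Q\le T$ nonadaptive queries, one can attain $\Rx(T)\le ZT/Q-\frac\mu{16}\norm A_F^2Q$.
\item With $4mp\le Q\le T$ adaptive queries that serve only as training labels for a filter of the outputs, one can attain $\Rx(T)\le Z\big(\frac{T}{Q\log(eT/Q)}+\log Q\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is \eqref{eq:double}. For (b), run Phase~1 and then use the pilot filter on $[T_1,T)$ without further queries. Combine \eqref{eq:ph1} with Lemmas~\ref{lem:ls} and~\ref{lem:cost}. For (c), replace Phase~1 by Algorithm~\ref{alg:double} with task $\tX$ and period one, and use \eqref{eq:double} in place of \eqref{eq:ph1}.
\end{proof}

Part (b) and Theorem~\ref{thm:lower} show that the minimax regret for nonadaptive queries is $\Theta(T/Q)$. Adaptivity is therefore worth a factor of order $\log(eT/Q)$.

\section{Conclusion}
We determined the minimax expected regret of learning Kalman filtering in stable Gaussian systems. It is $\Theta(T/(Q\log(eT/Q)))$ for state estimation with adaptive queries, $\Theta(T/Q)$ with nonadaptive queries, and $\Theta(\log T)$ for output estimation. These rates are sharp in $T$ and $Q$. We have not optimized the polynomial dependence on the dimensions and stability margins. Our proofs use both Gaussian noise and the stability of $A$, and we leave open the sharp rates for other noise laws and for marginally stable systems.

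\appendix
\section{Proofs of Preliminary Results}\label{app:prelim}
\subsection{Proof of Lemma~\ref{lem:kf}}
Write $u_t=\bar Cx_t+\nu_t$ and $\bar V=\Cov(\nu_t)$. Let $\Sigma_t$ be the covariance of $e_t=x_t-\E[x_t\mid u_0,\dots,u_{t-1}]$. For a gain $M$, define the monotone map
\[
\mathcal R_M(P)=(A-M\bar C)P(A-M\bar C)^\top+M\bar VM^\top+W.
\]
We have $\Sigma_0=0$ and $\Sigma_t\succeq W$ for $t\ge1$. The elementary inequality
\begin{equation}\label{eq:tri}
\norm a^2+\norm{C^\top a+b}^2\ge(1+\psi)^{-2}\big(\norm a^2+\norm b^2\big)
\end{equation}
shows that $\bar C\Sigma_t\bar C^\top+\bar V\succeq\alpha_0(1+\psi)^{-2}I$ for $t\ge1$, in every task. Set $L_0=0$ and $L_t=A\Sigma_t\bar C^\top(\bar C\Sigma_t\bar C^\top+\bar V)^{-1}$ for $t\ge1$, and let $F_t=A-L_t\bar C$. The Kalman recursion \cite[Chapters~3--4]{am} gives
\[
e_{t+1}=F_te_t+w_t-L_t\nu_t,\qquad \Sigma_{t+1}=\mathcal R_{L_t}(\Sigma_t)\preceq\mathcal R_M(\Sigma_t)\quad\text{for every }M.
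\]
By induction $\Sigma_t$ is nondecreasing. Since $u_t$ contains $y_t$, we have $\Sigma_t\preceq\Sigma$. Hence $\Sigma_t,L_t,F_t$ converge to limits $\Sigma_\infty,L,F$, and $\Sigma_\infty=\mathcal R_L(\Sigma_\infty)\preceq\mathcal R_M(\Sigma_\infty)$ for every $M$.

Next we apply the Lyapunov argument of \cite[Appendix~E]{ye} to the time-varying gains. Since $\gamma^2\ge1-\alpha_0/\bar\sigma$, we have $F_t\Sigma_tF_t^\top\preceq\Sigma_{t+1}-\alpha_0I\preceq\gamma^2\Sigma_{t+1}$. Iterating, and then passing to the limit, gives
\begin{equation}\label{eq:prod}
\norm{F_{t-1}\cdots F_s}\le\kappa\gamma^{t-s}\quad(1\le s\le t),\qquad\norm{F^k}\le\kappa\gamma^k.
\end{equation}

{\it Part (a).} For $u=y$ we have $LVL^\top\preceq\Sigma$, so $\norm L\le\kappa$ and $\norm A\le\norm F+\norm{LC}\le\kappa(1+\psi)$. In every task, $L_t(\bar C\Sigma_t\bar C^\top+\bar V)L_t^\top\preceq A\Sigma_tA^\top$. Hence $\norm{L_t}$ and $\norm L$ are at most $\kappa(1+\psi)\norm A\le\kappa^2(1+\psi)^2$. With \eqref{eq:prod} this proves (a).

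{\it Part (b).} The estimate $\sum_{s=1}^tF^{s-1}Lu_{t-s}$ of $x_t$ has error covariance $\mathcal R_L^t(0)\preceq\Sigma_\infty$. By orthogonality, its mean square distance from $\E[x_t\mid u_0,\dots,u_{t-1}]$ is at most $\Tr(\Sigma_\infty-\Sigma_t)$. Also,
\[
\Sigma_\infty-\Sigma_{t+1}\preceq\mathcal R_{L_t}(\Sigma_\infty)-\mathcal R_{L_t}(\Sigma_t)=F_t(\Sigma_\infty-\Sigma_t)F_t^\top.
\]
By \eqref{eq:prod}, $\E\norm{r_t}^2\le K\gamma^{2t}$. Since $r_t$ is Gaussian, (b) follows.

{\it Part (c).} We have $x_t=\sum_{s<t}A^{t-1-s}w_s$ and $e_t=\sum_{s<t}F_{t-1}\cdots F_{s+1}(w_s-L_s\nu_s)$. These are images of the noise under block triangular matrices whose blocks decay geometrically away from the diagonal. Summing over diagonals bounds the norms of these matrices by $K$, which gives the upper bound.

For the lower bound, the invertible map $(x_1,\dots,x_{T-1})\mapsto(w_0,\dots,w_{T-2})$ has norm at most $1+\norm A$. Hence the variance of $\sum_{1\le t<T}(a_t^\top y_t+b_t^\top\tilde x_t)$ is at least
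\[
\alpha_0\sum_t\norm{a_t}^2+\frac{\alpha_0}{(1+\norm A)^2}\sum_t\norm{C^\top a_t+b_t}^2.
\]
Now apply \eqref{eq:tri}.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:ext}}
{\bf A contractive recurrence exists.} The eigenvalues $\lambda_1,\dots,\lambda_n$ of $F$ have modulus at most $\gamma$. Let $\sum_{k<n}a_k^\star z^k$ be the remainder of $z^m$ modulo the characteristic polynomial of $F$. Its coefficients are real. By the Cayley--Hamilton theorem,
\begin{equation}\label{eq:rec}
G_{s+m}=\sum_{k<n}a_k^\star G_{s+k}\qquad(s\ge1).
\end{equation}
Put $\beta=(1+\gamma)/2$. In Newton's form, the remainder is $\sum_{j=1}^nd_j\prod_{i<j}(z-\lambda_i)$, with divided differences
\[
d_j=\frac1{2\pi\mathrm i}\oint_{|z|=\beta}\frac{z^m\,dz}{\prod_{i\le j}(z-\lambda_i)},\qquad|d_j|\le\beta^m\Big(\frac2{1-\gamma}\Big)^j.
\]
The coefficients of $\prod_{i<j}(z-\lambda_i)$ have absolute sum at most $2^{j-1}$. By the choice of $m$,
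\[
\norm{a^\star}_1\le\frac{\beta^m}2\sum_{j=1}^n\Big(\frac4{1-\gamma}\Big)^j\le e^{-m(1-\gamma)/2}\Big(\frac4{1-\gamma}\Big)^n\le2^{-n}\le\frac12.
\]

{\bf The fitted recurrence has small residuals at all lags.} Let $\varepsilon=|H-H^\star|$. For any feasible $a$, replacing $H$ by $H^\star$ changes the objective of \eqref{eq:lp} by at most $3\varepsilon/2$. Taking $a=a^\star$ shows that the optimal value is at most $3\varepsilon/2$. Therefore the residuals
\[
E_s=G_{s+m}-\sum_{k<n}\hat a_kG_{s+k}
\]
satisfy $|E_s|\le3\varepsilon\le6\varepsilon2^{-s/m}$ for $s\in[m]$. The sequence $E$ is a linear combination of shifts of $G$, so it also satisfies \eqref{eq:rec}. Thus $|E_{s+m}|\le\frac12\max_{0\le k<n}|E_{s+k}|$. Since $n\le m$, induction gives $|E_s|\le6\varepsilon2^{-s/m}\le6\varepsilon\rho^s$ for all $s\ge1$.

{\bf Error of the extension.} Let $D_s=\hat G_s-G_s$. For $s\in[m]$ we have $|D_s|\le\varepsilon\le24\varepsilon\rho^s$. For $s\ge1$ we have $D_{s+m}=\sum_{k<n}\hat a_kD_{s+k}-E_s$. By induction,
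\[
|D_{s+m}|\le12\varepsilon\rho^s+6\varepsilon\rho^s=24\varepsilon\rho^{s+m}.\tag*{$\blacksquare$}
\]

\subsection{Proof of Lemma~\ref{lem:ls}}
Since $|H^\star|\le R$, clipping does not increase the error, and the error is always at most $2R$. Note that $h\le KN^{1/4}$. If $N\le2h+2$, then $N\le K$ and the claim follows. Otherwise $S'$ has $N'\ge N/2$ elements.

Let $\Theta=[G_s]_{s\in[h]}$ and $\tilde e_t=\tilde z_t-z_t^\star$. For $t\in S'$, Lemma~\ref{lem:kf} gives
\[
\tilde z_t=\Theta U_t+\tilde e_t+b_t,\qquad b_t=\sum_{s>h}G_su_{t-s}-r_t\lesssim\gamma^h\le1/N.
\]
With sums over $S'$, define
\[
\hat\Gamma=\frac1{N'}\sum U_tU_t^\top,\quad\Gamma=\E\hat\Gamma,\quad D=\hat\Gamma-\Gamma,\quad X=\frac1{N'}\sum\tilde e_tU_t^\top,\quad X'=\frac1{N'}\sum b_tU_t^\top.
\]
Then $\E X=0$ and $X'\lesssim\sqrt h/N$, and $\Gamma\succeq I/K$ by Lemma~\ref{lem:kf}(c).

Let $a$ be a deterministic vector with $\norm a\le K$. Apply Lemma~\ref{lem:chaos} with $f$ the sequence of $i$th coordinates of $\tilde e_t$, and $g=(U_t^\top a)_{t\in S'}$. Since $\norm{\Cov f}\le K$ and $\E\norm g^2\le KN$, we get $Xa\lesssim N^{-1/2}$. So every entry of $X$ and of $X\Gamma^{-1}$ is $\lesssim N^{-1/2}$. The same lemma gives this bound for every entry of $D$. Consequently $X\lesssim\sqrt{h/N}$ and $D\lesssim h/\sqrt N$.

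If $\norm D\le\lambda_{\min}(\Gamma)/2$, then $\norm{\hat\Gamma^{-1}}\le K$ and
\[
\hat\Theta-\Theta=(X+X')\hat\Gamma^{-1}=X\Gamma^{-1}-X\Gamma^{-1}D\hat\Gamma^{-1}+X'\hat\Gamma^{-1}.
\]
Otherwise the error is at most $2R\le K\norm D^2$. Let $X_0$ consist of the first $2m$ blocks of $X\Gamma^{-1}$, so that $X_0$ has at most $K$ entries. In both cases,
\[
|\LS(S)-H^\star|\le|X_0|+K\big(\norm X\norm D+\norm{X'}+\norm D^2\big)\lesssim N^{-1/2}+h^2/N\le KN^{-1/2}.\tag*{$\blacksquare$}
\]

\subsection{Proof of Lemma~\ref{lem:cost}}
Put $e_t=z_t-z_t^\star$ and $d_t=\sum_s(\hat G_s-G_s)u_{t-s}$, so that $\hat z_t-z_t^\star=d_t+r_t$. The sum in the lemma equals $\sum_{t\in I}(\norm{d_t+r_t}^2-2\langle e_t,d_t+r_t\rangle)$. By Lemma~\ref{lem:ext}, it is at most $X_0+K\varepsilon X_1+K\varepsilon^2X_2$, where
\[
X_0=2\sum_{t\in I}\norm{r_t}\big(\norm{r_t}+\norm{e_t}\big),\quad
X_1=\sum_{s\ge1}\rho^s\Big\lVert\sum_{t\in I}e_tu_{t-s}^\top\Big\rVert_F,\quad
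X_2=\sum_{t\in I}\Big(\sum_{s\ge1}\rho^s\norm{u_{t-s}}\Big)^2.
\]
None of these depends on $H$. Lemma~\ref{lem:kf} gives $X_0\lesssim\gamma^{t_0}$ and $X_2\lesssim N$. Since $\E[e_tu_{t-s}^\top]=0$, Lemmas~\ref{lem:chaos} and~\ref{lem:kf}(c) give $X_1\lesssim\sqrt N$. Take $Z_I=\gamma^{-t_0}X_0+KX_1/\sqrt N+KX_2/N$.\hfill$\blacksquare$

\section{Omitted Proof in Section~\ref{sec:output} for Output Estimation}\label{app:output}
We prove Theorem~\ref{thm:output}(b). Let $\hat y_t^\theta$ be the Kalman predictor for $A=\theta\in[0,1/2]$. By orthogonality, $\E_\theta[\Ry(T)]=\sum_t\phi_t(\theta)$, where $\phi_t(\theta)=\E_\theta(\hat y_t-\hat y_t^\theta)^2$.

Fix $t\ge2$ and $\theta\in[0,1/4]$, and let $\Delta=1/(48\sqrt t)$. Since $\E x_s^2\le4/3$, the Kullback--Leibler divergence between the laws of $(x_s)_{s<t}$ under $\theta$ and $\theta+\Delta$ is at most $\frac23t\Delta^2$. By data processing and Pinsker's inequality, the two laws of the learner's data at time $t$ are within total variation distance $1/48$.

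The coefficient of $y_{t-1}$ in $\hat y_t^\theta$ is $\theta\Sigma_{t-1}/(1+\Sigma_{t-1})$. The recursion $\Sigma_{s+1}=1+\theta^2\Sigma_s/(1+\Sigma_s)$ shows that $\Sigma_{t-1}$ is at least $1$ and is nondecreasing in $\theta$. So the coefficient increases by at least $\Delta/2$ from $\theta$ to $\theta+\Delta$. The independent noise $v_{t-1}$ then gives $\E_\theta(\hat y_t^{\theta+\Delta}-\hat y_t^\theta)^2\ge\Delta^2/4$. By Lemma~\ref{lem:two}, $\phi_t(\theta)+\phi_t(\theta+\Delta)\ge3\Delta^2/32$. Integrating over $\theta\in[0,1/4]$ yields
\[
2\int_0^{1/2}\phi_t(\theta)\,d\theta\ge\frac{3\Delta^2}{128}\ge\frac{10^{-5}}t.
\]
Summing over $2\le t<T$ shows that the average of $\E_\theta[\Ry(T)]$ over $\theta\in[0,1/2]$ is at least $10^{-5}\log(T/2)$.\hfill$\blacksquare$

\section{Omitted Proofs in Section~\ref{sec:state} for State Estimation}\label{app:state}
\subsection{Proof of Theorem~\ref{thm:lower}}
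A randomized learner can add noise to its own queries, so we may take $\tilde V=0$. We may also assume that its expected losses are finite. Write $x_t=(\xi_t;\zeta_t)$, let $\hat\zeta_t$ be the estimate of $\zeta_t$, and let $S$ be the set of query times. Put $\Lambda=\log(e\tau)$ in general and $\Lambda=1$ for nonadaptive queries. We compare
\[
\theta_\pm=\theta_0\pm\Delta,\qquad\Delta=\frac1{96\sqrt{Q\Lambda}}.
\]

{\bf The two systems are hard to distinguish.} Let $\mathcal D$ consist of the learner's random seed, the whole sequence $(\xi_t,y_t)_{t<T}$, and the values $\zeta_t$ for $t\in S$. All decisions of the learner are functions of $\mathcal D$. Let $\P_\pm$ be the law of $\mathcal D$ under $\theta_\pm$.

The seed and $(\xi_t,y_t)_{t<T}$ have the same law in both systems. Given these and the earlier answers, the event $\{t\in S\}$ is determined, and $\zeta_t\sim\CN(\theta\xi_{t-1},1)$ for $t\ge1$. The chain rule gives
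\[
\mathrm{KL}(\P_+\Vert\P_-)=2\Delta^2\,\E_+\sum_{t\in S}\xi_{t-1}^2\le8\Delta^2Q\Lambda.
\]
The inequality uses Lemma~\ref{lem:top} in general, and the independence of $S$ and $\xi$ in the nonadaptive case. By Pinsker's inequality, the total variation distance is at most $1/48$.

{\bf Regret of one step.} For $t\in\{0,1\}$, the state $x_t$ is centered and independent of the learner's information, and $\hat x_t^{\KF}=0$. So the expected regret of these steps is nonnegative.

Fix $t\ge2$, and abbreviate $\xi=\xi_{t-1}$ and $y=y_{t-1}$. The Kalman filter is $(0;\theta y/2)$, with mean square error $2+\theta^2/2$. Since $w_{t-1}$ is independent of $(\hat x_t,\xi)$, the learner's mean square error is at least $2+\E(\hat\zeta_t-\theta\xi)^2$. Define
\[
r=(\xi-y/2)\mathbf 1\{t-1\notin S\},\qquad\hat f=\hat\zeta_t-\theta_0(\xi-r),\qquad\pi_t^\pm=\P_\pm(t-1\in S).
\]
The variable $\xi-y/2\sim\CN(0,1/2)$ is independent of all the information on which the query decision at time $t-1$ is based. If there is no query at that time, $\hat f=\hat\zeta_t-\theta_0y/2$ is a function of this information. Therefore
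\[
\E_\pm[r\hat f]=0,\qquad\E_\pm[r\xi]=\E_\pm[r^2]=(1-\pi_t^\pm)/2.
\]
Now expand the square of $\hat\zeta_t-\theta_\pm\xi=(\hat f\mp\Delta\xi)-\theta_0r$ and subtract $\theta_\pm^2/2$. The expected regret of step $t$ under $\theta_\pm$ is at least
\[
\E_\pm(\hat f\mp\Delta\xi)^2-\frac{\Delta^2}2-\frac{\pi_t^\pm}2\big(\theta_0^2\pm2\theta_0\Delta\big).
\]
By Lemma~\ref{lem:two} with $f_\pm=\pm\Delta\xi$, the average of the first term over the two signs is at least $3\Delta^2/4$.

{\bf Summing over time.} We have $\sum_t\pi_t^\pm\le Q$, $T-2\ge T/3$, and $\theta_0\Delta Q\le\Delta^2T/24+6\theta_0^2Q$. Hence the average of the two expected regrets is at least
\[
\frac{\Delta^2T}{12}-\frac{\theta_0^2Q}2-\theta_0\Delta Q\ \ge\ \frac{\Delta^2T}{24}-7\theta_0^2Q\ \ge\ 4\cdot10^{-6}\,\frac\tau\Lambda-7\theta_0^2Q.\tag*{$\blacksquare$}
\]

\subsection{Proof of Lemma~\ref{lem:learn}}
We work in task $\tX^+$. Step $t=0$ contributes zero. Consider the epoch $[N,2N)\cap[0,T_1)$, where $N<T_1$ is a power of two. Put
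\[
\lambda=Q^{1/4}N^{-3/4},\qquad g=|H^\star|\le K\norm A,\qquad\eta=|\LS([0,N))-H^\star|\lesssim N^{-1/2}.
\]
Let $\varepsilon$ be the head error after thresholding. If the head is set to zero, then $\varepsilon=g\le\lambda+\eta$. Otherwise $\varepsilon=\eta$ and $\lambda<g+\eta$. In both cases,
\[
\varepsilon^2\le g(\lambda+\eta)+\eta^2(g+\eta)/\lambda.
\]
Since $\lambda\ge N^{-1/2}$, we have $g/\lambda\le Ng\lambda$, and therefore
\[
N\varepsilon^2\lesssim Ng\lambda+\frac{N^{-1/2}}\lambda=\Big(\frac NQ\Big)^{1/4}\big(g\sqrt Q+1\big).
\]
By the first inequality of Lemma~\ref{lem:cost}, the epoch contributes at most a variable that is $\lesssim\gamma^N+(N/Q)^{1/8}(1+\norm A\sqrt Q)$. Over the powers of two $N\le Q$, these bounds sum to at most $K(1+\norm A\sqrt Q)$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:gain}}
Let $g=(\hat x_t^+-\hat x_t^{\KF})_{t<T_1}$ and $f=(2x_t-\hat x_t^+-\hat x_t^{\KF})_{t<T_1}$. The sum in the lemma equals $-\langle f,g\rangle$. Let $\Sigma_t$ and $\Sigma_t^+$ be the error covariances of $\hat x_t^{\KF}$ and $\hat x_t^+$. By orthogonality,
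\[
\omega:=\E\langle f,g\rangle=\E\norm g^2=\sum_{t<T_1}\Tr(\Sigma_t-\Sigma_t^+).
\]
By Lemmas~\ref{lem:chaos} and~\ref{lem:kf}(c), $|\langle f,g\rangle-\omega|\le Z\sqrt\omega$ for some $Z\lesssim1$. Hence $-\langle f,g\rangle\le Z^2/2-\omega/2$.

It remains to bound $\omega$ from below. For $t\ge1$, the conditional covariance of $x_t$ given $y_0,\dots,y_t$ is $P_t=(\Sigma_t^{-1}+C^\top V^{-1}C)^{-1}$. It satisfies $\frac{\alpha_0}{1+\psi^2}I\preceq P_t\preceq\bar\sigma I$. Conditioning also on $\tilde x_t$ reduces it by $P_t(P_t+\tilde V)^{-1}P_t\succeq\mu I$, and conditioning on earlier queries can only reduce it further. Thus $\Sigma_{t+1}-\Sigma_{t+1}^+\succeq\mu AA^\top$ for $t\ge1$. Since $Q\ge48$, we get $\omega\ge\mu\norm A_F^2(T_1-2)\ge\mu\norm A_F^2Q/4$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:select}}
Fix a coordinate, and let $f\in\R^T$ list that coordinate of $\tilde e_0,\dots,\tilde e_{T-1}$. Then $\Cov f\preceq KI$. Let $\epsilon=(\epsilon_0;\dots;\epsilon_{T-1})$ be the normalized innovations of the outputs. They are independent standard Gaussian vectors, and $(\epsilon_s)_{s<t}$ generates the same sigma-field as $(y_s)_{s<t}$.

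Gaussian regression gives $f=\Phi\epsilon+f'$, where $f'$ is independent of $\epsilon$ and $\Phi\Phi^\top+\Cov f'\preceq KI$. Since $f_t$ is uncorrelated with earlier outputs, the block $\Phi_{t,s}$ vanishes for $s<t$. Let $\chi\in\{0,1\}^T$ be the indicator vector of $S$. We bound the two terms of $\chi^\top f=\chi^\top f'+\chi^\top\Phi\epsilon$.

Given $\epsilon$, the first term is a centered Gaussian with variance at most $KJ$. The second term equals $\sum_sg_s^\top\epsilon_s$, where $g_s=\sum_{t\le s}\chi_t\Phi_{t,s}^\top$. Each $g_s$ is determined by $\epsilon_0,\dots,\epsilon_{s-1}$, and $\sum_s\norm{g_s}^2=\norm{\Phi^\top\chi}^2\le KJ$. For every real $\lambda$, successive conditioning gives
\[
\E\exp\Big(\lambda\sum_sg_s^\top\epsilon_s-\frac{\lambda^2}2\sum_s\norm{g_s}^2\Big)=1,\qquad\text{so}\qquad\E e^{\lambda\chi^\top\Phi\epsilon}\le e^{\lambda^2KJ/2}.
\]
Both terms are therefore sub-Gaussian with variance proxy $KJ$, and hence $\lesssim\sqrt J$.\hfill$\blacksquare$

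\subsection{Proof of Lemma~\ref{lem:fail}}
Let $K_0$ be a sufficiently large polynomial in the problem parameters. If $\log\tau\le K_0$, the claim is trivial. Suppose that $\log\tau>K_0$. Then $B^2=\frac{\alpha_0}{12}\log\tau$ and $\ell\le K\sqrt{\log\tau}$. The choice of $K_0$ lets us absorb the factors $e^{K\ell}$ below into small powers of $\tau$.

Call the times $T_1+\ell,T_1+2\ell,\dots$ that precede $T_2$ \emph{candidates}. There are at least $Q\sqrt\tau/(4\ell)$ of them, and their windows $[t-\ell,t)$ are disjoint. Call a candidate $t$ \emph{good} if $X_t=(Cx_{t-1};\dots;Cx_{t-\ell})$ has $\norm{X_t}\le B$. By Lemma~\ref{lem:kf}(c), $\Cov X_t\preceq K_1I$ for some $K_1\le K$. Hence $\E\exp(\norm{X_t}^2/(4K_1))\le2^{p\ell/2}$, and
\[
\P(t\text{ is not good})\le2^{p\ell/2}e^{-B^2/(4K_1)}\le\tau^{-\alpha_0/(96K_1)}.
\]
By Markov's inequality, at least half of the candidates are good, except with probability $2\tau^{-\alpha_0/(96K_1)}$.

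Condition on a state trajectory for which this holds, and fix $j$. The vectors $Y_t$ at the candidates are now independent, with laws $\CN(X_t,I_\ell\otimes V)$. The cube $\{Y:|Y-B\mathbf e_j|\le1\}$ has volume at least one. If $t$ is good, every point $Y$ of the cube satisfies $\norm{Y-X_t}^2\le3(p\ell+2B^2)$. So $Y_t$ lies in the cube with conditional probability at least
\[
(2\pi\alpha_1)^{-p\ell/2}\exp\Big(-\frac{3p\ell+6B^2}{2\alpha_0}\Big)\ge e^{-K\ell}\tau^{-1/4}.
\]
The number of candidates with $Y_t$ in the cube is thus a sum of independent indicators with mean
\[
M\ge\frac{Q\tau^{1/4}e^{-K\ell}}{8\ell}\ge2Q\tau^{1/8}\ge2J.
\]
By Chebyshev's inequality, it is less than $J$ with probability at most $4/M\le2\tau^{-1/8}$. A union bound over $j\in[2mp]$ gives $\P(\CE^c)\le K\tau^{-1/K}$. Finally, $\P(\CE^c)^{1/q}\le K\tau^{-1/(Kq)}\le K^2q/\log\tau$ for every $q\ge2$.\hfill$\blacksquare$

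\section{Technical Lemmas}
\begin{lemma}\label{lem:chaos}
Let $f,g\in\R^d$ be jointly Gaussian and centered. For $q\ge2$,
\[
\big(\E|\langle f,g\rangle-\E\langle f,g\rangle|^q\big)^{1/q}\le q\sqrt{2\norm{\Cov f}\,\E\norm g^2}.
\]
\end{lemma}
\begin{proof}
Let $P=\E[fg^\top]$. By Isserlis' formula, the variance of $\langle f,g\rangle$ is $\Tr(\Cov f\Cov g)+\Tr(P^2)$. We can write $P=(\Cov f)^{1/2}U(\Cov g)^{1/2}$ with $\norm U\le1$, and $\Tr(P^2)\le\norm P_F^2$. So each of the two terms is at most $\norm{\Cov f}\Tr(\Cov g)$. Gaussian hypercontractivity \cite[Chapter~5]{janson} states that $(\E|X|^q)^{1/q}\le(q-1)(\E X^2)^{1/2}$ for every polynomial $X$ of degree at most two in Gaussian variables. The claim follows.
\end{proof}

\begin{lemma}\label{lem:top}
Let $g_0,\dots,g_{T-1}$ be centered Gaussian scalars with variances at most one. Let $S\subseteq[0,T)$ be any random set with at most $J$ elements, where $1\le J\le T$. Then
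\[
\E\sum_{t\in S}g_t^2\le4J\log(eT/J)\qquad\text{and}\qquad\sum_{t\in S}g_t^2\lesssim J\log(eT/J).
\]
\end{lemma}
\begin{proof}
Enlarge $S$ to exactly $J$ elements. Let $X=\frac1T\sum_{t<T}e^{g_t^2/4}$, so that $X\ge1$ and $\E X\le\sqrt2$. By Jensen's inequality, $\frac1{4J}\sum_{t\in S}g_t^2\le\log(T/J)+\log X$. The two claims follow from $\E\log X\le\log\sqrt2$ and $\P(\log X>x)\le\sqrt2e^{-x}$.
\end{proof}

The last lemma is a form of Le Cam's two-point method \cite[Chapter~2]{tsybakov}.

\begin{lemma}\label{lem:two}
Let $\P_+$ and $\P_-$ be probability measures within total variation distance $1/48$. Let $f_+,f_-,\hat f$ be real measurable functions such that $d=f_+-f_-$ is a centered Gaussian under $\P_+$. Then
\[
\E_+(\hat f-f_+)^2+\E_-(\hat f-f_-)^2\ge\tfrac38\,\E_+d^2.
\]
\end{lemma}
\begin{proof}
Let $\nu=\min\{\P_+,\P_-\}$. Since $(\hat f-f_+)^2+(\hat f-f_-)^2\ge d^2/2$, the left side is at least $\frac12\int d^2\,\mathrm d\nu$. The measure $\P_+-\nu$ is at most $\P_+$ and has mass at most $1/48$. By the Cauchy--Schwarz inequality, $\int d^2\,\mathrm d(\P_+-\nu)\le(\E_+d^4/48)^{1/2}=\frac14\E_+d^2$. Hence $\int d^2\,\mathrm d\nu\ge\frac34\E_+d^2$.
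\end{proof}

\end{document}
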